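# The Width of E(n)-Equivariant Decision Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide an exactly equivariant neuron must be to approximate a closed decision surface in $\mathbb R^n$. For spheres, Melnyk, Felsberg and Daniilidis showed that one extra output turns O($n$)-equivariance into E($n$)-equivariance. We show that for small perturbations of a sphere, the same step changes the exponent of the width. For surfaces with $s$ bounded derivatives and tolerance $\varepsilon$, the optimal width is $\Theta(\varepsilon^{-(n-1)/s})$ with no symmetry, with O($n$)-equivariance alone, and with translation equivariance alone. With E($n$)-equivariance, it is $\Theta(\varepsilon^{-n/s})$. For $n\ge3$, we construct a single surface, which can be taken convex if $s\ge2$, that forces the larger width at every small tolerance. This holds even if the neuron is designed for that surface and only has to classify points in a thin shell around it.

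## 1 Introduction

A spherical decision surface is a hyperplane in the $n+2$ features $1,x_1,\dots,x_n,\|x\|^2$ (Perwass et al., 2003). It can be made O($n$)-equivariant with $n+1$ outputs (Melnyk et al., 2024) and exactly E($n$)-equivariant, without centring, with $n+2$ outputs (Melnyk et al., 2026). We ask how far this economy extends to other surfaces. We allow any continuous equivariant feature map followed by a linear read-out, so the lower bounds do not depend on an architecture.

Our results are stated in Section 3:

- We find the least width of an E($n$)-equivariant neuron with a bounded decision region of any given degree. In particular, $n+2$ is optimal (Section 3.1).
- We show that O($n$)-equivariance alone and translation equivariance alone each cost at most a constant factor in width (Section 3.2).
- We show that imposing both raises the exponent from $(n-1)/s$ to $n/s$ (Section 3.3).
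- As our main result, we construct for $n\ge3$ one surface for which the exponent $n/s$ is unavoidable even on a thin shell (Section 3.4).

To our knowledge, these are the first sharp approximation bounds for E($n$)-equivariant decision surfaces. In one case, a shell in the plane, a logarithmic gap remains.

## 2 Background

This section fixes the model, reviews the closest earlier work, and states the classical facts used in the proofs.

### 2.1 Equivariant Neurons

Let $n\ge2$ and let $G$ be a subgroup of $\mathrm E(n)=\mathbb R^n\rtimes\mathrm O(n)$. A continuous vector-valued map $\phi$ on $\mathbb R^n$ is $G$-equivariant if $\phi(gx)=\rho(g)\phi(x)$ for a linear representation $\rho$ of $G$. Its read-outs $f=w^\top\phi$ form a linear space that is closed under $f\mapsto f\circ g$. Conversely, a basis of any such space is an equivariant map.

We therefore define a **$G$-equivariant neuron** as a non-zero, finite-dimensional, $G$-invariant space $V$ of continuous real functions on $\mathbb R^n$. Its **width** is $\dim V$. Adding a bias increases the width by at most one. The neuron of Melnyk et al. (2026) is
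$$V_{\rm sph}=\operatorname{span}\{1,x_1,\dots,x_n,\|x\|^2\}.$$

**Earlier work.** Such spaces are known in vision as spaces of steerable functions (Freeman & Adelson, 1991; Hel-Or & Teo, 1998). We use the following theorem (Almira & Hu, 2025, Theorem 2.13), from a line of work going back to Loewner (1959).

> **(F1)** For $n\ge2$, a finite-dimensional space of continuous functions on $\mathbb R^n$ that is invariant under translations and SO($n$) consists of polynomials.

Almira & Hu also note that $\dim V\ge\deg f+1$ for $f\in V$. Lerario & Stecconi (2020) bound the degree needed to approximate a smooth hypersurface. Degree alone cannot give our lower bound, since the harmonic polynomials of degree at most $d$ form an E($n$)-equivariant neuron of width only $O(d^{n-1})$. Siegel et al. (2026) show that several equivariant architectures match the approximation rates of unconstrained networks. Their targets are themselves symmetric, whereas we constrain the features from which a non-symmetric surface is read out.

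### 2.2 Approximating Decision Surfaces

Fix an integer $s\ge1$ and a number $0<\eta\le1/8$. For a continuous function $u$ on the unit sphere $\mathbb S^{n-1}$, let $\|u\|_s$ be the largest $L^\infty$ norm on $\{\|x\|>1/2\}$ of the weak derivative tensors of $u(x/\|x\|)$ of orders $0,\dots,s$. Tensors carry the Euclidean norm. Put
$$\mathcal U=\{u:\|u\|_s\le\eta\},\qquad \Omega_u=\{r\theta:\ \theta\in\mathbb S^{n-1},\ 0\le r\le1+u(\theta)\}.$$
The class $\mathcal U$ is O($n$)-invariant. If $s\ge2$ and $\eta$ is small, every $\Omega_u$ is convex, because $\|x\|^2/(1+u(x/\|x\|))^2$ has Hessian $2I+O(\eta)$ almost everywhere.

A function $f$ **$\varepsilon$-realises** $u$ on $D\subseteq\mathbb R^n$ if, for all $x=r\theta\in D$,
$$f(x)>0\ \text{ when } r\le1+u(\theta)-\varepsilon,\qquad f(x)<0\ \text{ when } r\ge1+u(\theta)+\varepsilon. \tag{1}$$
A neuron $\varepsilon$-realises $u$ if one of its elements does. Let $w_G(\varepsilon;D)$ be the least width of a $G$-equivariant neuron that $\varepsilon$-realises every $u\in\mathcal U$ on $D$. We consider $D=\mathbb R^n$ and the shell
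$$\mathcal S=\{x:\ 1-3\eta\le\|x\|\le1+3\eta\}.$$
Constants $c,C>0$, including those in asymptotic notation, depend only on $n,s,\eta$ and may change from line to line. The tolerance $\varepsilon$ is always sufficiently small.

**Coordinates.** For $\theta\in\mathbb S^{n-1}$, we write $(\theta_1,\theta_2)=\sqrt\tau\,(\cos\alpha,\sin\alpha)$ with $\tau\in[0,1]$. For $n=2$, we have $\tau=1$. A **horizontal circle** is an orbit of the rotations of the $(x_1,x_2)$-plane.

### 2.3 Spherical Harmonics and Polynomial Inequalities

**(F2) Harmonic decomposition** (Axler et al., 2001, Chapter 5). Every polynomial is uniquely a sum of terms $\|x\|^{2j}Y_{j,l}$, where $Y_{j,l}$ is harmonic and homogeneous of degree $l$. These terms satisfy
$$\Delta(\|x\|^{2j}Y_{j,l})=2j(2j+2l+n-2)\,\|x\|^{2j-2}Y_{j,l}.$$
For the normalised measure on the sphere, the projection onto harmonics of degree $l$ has a kernel bounded by the dimension $D_l=O((l+1)^{n-2})$ of that space.

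**(F3) Jackson's theorem** (Timan, 1963). A function in $W^{s,\infty}([-3,3]^n)$ with norm at most $1$ is within $Cd^{-s}$, uniformly, of a polynomial of degree at most $d$.

**(F4) Chebyshev's and Markov's inequalities** (Timan, 1963). If $\deg Q\le t$ and $|Q|\le1$ on $[-1,1]$, then $|Q(z)|\le(|z|+\sqrt{z^2-1})^t$ for real $z$ with $|z|\ge1$. The Chebyshev polynomial $T_N$ satisfies $|T_N'|\le N^2$ on $[-1,1]$.

**(F5) Bernstein–Walsh inequality for Chebyshev preimages.** If $I\subseteq[-1,1]$ is a closed interval of length $\beta>0$ and $\deg Q\le t$, then
$$\max_{[-1,1]}|Q|\le(8/\beta)^{t/N}\max_{T_N^{-1}(I)}|Q|. \tag{2}$$
This follows from the usual argument (Ransford, 1995). Let $g_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. Apply the maximum principle to $\log|Q|-(t/N)\,g_I\circ T_N$ outside $T_N^{-1}(I)$, and use $g_I\le\log(8/\beta)$ on $[-1,1]$. For $N=1$, inequality (2) bounds extrapolation from a subinterval.

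## 3 Theoretical Results

The following theorem collects the results on approximation. The subsections state its ingredients, and Appendix A proves them in the same order.

**Theorem 1.** *Let $n\ge2$ and $D\in\{\mathcal S,\mathbb R^n\}$.*

*(a) If $G$ is the trivial group, $\mathrm O(n)$, or the translation group, then $w_G(\varepsilon;D)=\Theta(\varepsilon^{-(n-1)/s})$.*

*(b) We have $w_{\mathrm E(n)}(\varepsilon;D)=\Theta(\varepsilon^{-n/s})$, except possibly when $n=2$ and $D=\mathcal S$. In that case,*
$$c\,\varepsilon^{-2/s}/\log^2(1/\varepsilon)\le w_{\mathrm E(2)}(\varepsilon;\mathcal S)\le C\varepsilon^{-2/s}.$$

*(c) For $n\ge3$, there is one $u_*\in\mathcal U$ such that, for all small $\varepsilon$, every $\mathrm E(n)$-equivariant neuron that $\varepsilon$-realises $u_*$ on $\mathcal S$ has width at least $c\,\varepsilon^{-n/s}$.*

### 3.1 The Order of a Neuron

By (F1), an E($n$)-equivariant neuron $V$ has a largest integer $k\ge0$ with $\Delta^kV\ne\{0\}$. We call $k$ its **order**. The spherical neuron has order $1$.

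**Lemma 2.** *An $\mathrm E(n)$-equivariant neuron of order $k$ has width at least*
$$L_n(k):=\binom{n+k}{n}+\binom{n+k-1}{n}\ \ge\ \frac{(k+1)^n}{n!}.$$

The proof reduces to a classical count of the derivatives of $\|x\|^{2k}$ (see Reznick, 1992).

**Corollary 3.** *Let $V$ be an $\mathrm E(n)$-equivariant neuron of order $k$. If $f\in V$ is non-constant and $\{f>0\}$ has finite volume, then $\deg f=2j$ for some $j\le k$, and so $\dim V\ge L_n(j)$. For each $j\ge1$, equality is attained by the span of products of $j$ elements of $V_{\rm sph}$.*

Since $L_n(1)=n+2$, no E($n$)-equivariant neuron with a bounded non-empty decision region is narrower than that of Melnyk et al. (2026).

### 3.2 O(n)-Equivariance or Translation Equivariance Alone

**Proposition 4.** *For $G=\mathrm O(n)$ and for the translation group, $w_G(\varepsilon;\mathbb R^n)\le C\varepsilon^{-(n-1)/s}$. For every $G$, $w_G(\varepsilon;\mathcal S)\ge c\,\varepsilon^{-(n-1)/s}$.*

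This gives Theorem 1(a). The exponent is the familiar entropy exponent of sets with smooth boundaries (Dudley, 1974). For translations, we use read-outs of the form
$$f(x)=e^{\Lambda/2}+\sum_{i=1}^M Q_i(x)\,e^{\Lambda\langle v_i,x\rangle},\qquad\deg Q_i\le s, \tag{3}$$
where the $v_i$ form a net on the sphere. For large $\Lambda$, the exponentials select a local polynomial model of the surface in each direction. Gluing by dominant exponentials is the idea behind patchworking (Viro, 2001).

### 3.3 E(n)-Equivariance on the Whole Space

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,1]$. For a small constant $\kappa_0>0$, the **ripple**
$$u_d=\kappa_0d^{-s}\chi(\tau)\cos d\alpha \tag{4}$$
belongs to $\mathcal U$ for every integer $d\ge1$.

**Proposition 5.** *We have $w_{\mathrm E(n)}(\varepsilon;\mathbb R^n)\le C\varepsilon^{-n/s}$. Conversely, for each small $\varepsilon$ there is a $d$ with the following property. If an $\mathrm E(n)$-equivariant neuron contains an $f$ with $\operatorname{Vol}(\{f>0\}\,\triangle\,\Omega_{u_d})\le\varepsilon$, then its width is at least $c\,\varepsilon^{-n/s}$.*

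Condition (1) on $\mathbb R^n$ implies a misclassified volume of $O(\varepsilon)$. Proposition 5 therefore gives Theorem 1(b) for $D=\mathbb R^n$, and the upper bound for $D=\mathcal S$.

### 3.4 E(n)-Equivariance on a Shell

The lower bound in Proposition 5 uses the sign of $f$ far from the surface. On a shell, Corollary 3 is unavailable, and a narrow neuron may contain polynomials of high degree. Section 4 shows that this freedom can reduce the width. The next lemma limits it.

**Lemma 6.** *There is a constant $q\in(0,1)$, depending only on $\eta$, with the following property. Let $f$ be a polynomial with $\Delta^{k+1}f=0$ and $f<0$ on $\{1+2\eta\le\|x\|\le1+3\eta\}$. Let $m(r)$ be its mean on the sphere of radius $r$, and let $\mu=\max_{[0,2]}|m|>0$. Then $m$ is a polynomial of degree at most $2k$. For every integer $t\ge2k$, there is a polynomial $g$ of degree at most $t$, with the same spherical means as $f$, such that*
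$$|f-g|\le\delta:=C^{k+1}q^{\,t}\mu\qquad\text{on }\{\|x\|\le1+\eta\}. \tag{5}$$

If $f$ alternates in sign at more than $2t$ equally spaced points of a circle in this ball, the mean of $g$ on that circle is at most $\delta$ in absolute value. We construct a surface that forces such alternation on enough circles to control $m$.

**Lemma 7.** *Let $n\ge3$ and $\lambda>1$. There exist $u_*\in\mathcal U$, numbers $\kappa>0$ and $0<h<1$, and non-empty compact sets $E_i\subset(0,1]\times[-\eta,\eta]$, defined for all large integers $i$, with the following properties. Write $a_i=\kappa2^{-si}$.*

*(i) If $(\tau,y)\in E_i$, then every $\theta\in\mathbb S^{n-1}$ with this value of $\tau$ satisfies*
$$|u_*(\theta)-y-a_i\cos(2^i\alpha)|\le a_i/2.$$

*(ii) For every $t$ and every real polynomial $P(\tau,y)$ of degree at most $t$ in each variable,*
$$\max_{[0,1]\times[-h,h]}|P|\le\lambda^t\max_{E_i}|P|. \tag{6}$$

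The surface consists of small terraces at different radii, each carrying a ripple of one frequency. The essential point is that $\lambda$ and $h$ do not depend on $i$, although the terraces shrink. The idea that a smooth curve can be non-pluripolar, and hence satisfy an inequality of the type (6), is due to Diederich & Fornæss (1982). We need infinitely many disjoint pieces with one constant close to $1$, and we give a direct construction.

Taking $\lambda=q^{-1/2}$ and $t\asymp\varepsilon^{-1/s}$ in the two lemmas yields
$$\mu\le C^{k+1}q^{t/2}\mu.$$
Hence $k+1\ge c\,\varepsilon^{-1/s}$, and Lemma 2 gives Theorem 1(c). Appendix A.4 contains the full argument and the planar bound.

### 3.5 Structural Implications

For convex surfaces with $s=2$ in three dimensions, either symmetry alone needs width of order $\varepsilon^{-1}$, and the two together need order $\varepsilon^{-3/2}$. The lower bound applies to the last feature layer of an exactly equivariant single-point network of any depth. Its proof uses only translations and SO($n$).

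The cost does not come from having to represent many poses. The neuron behind (3) is translation-equivariant and realises the whole O($n$)-invariant class $\mathcal U$. It therefore realises every surface of the class in every pose, at the smaller width. The extra width is needed only when rotations must also act linearly on the features.

Adapting the features to the target does not remove the cost either. For $u_*$, the best E($n$)-equivariant neuron is within a constant factor of the space of all polynomials of degree $O(\varepsilon^{-1/s})$.

These results concern linear read-outs and exact equivariance. We have not optimised the constants, and the features in (3) are poorly conditioned.

## 4 Demonstration

We illustrate the results with two explicit examples.

**Exact widths in 3D.** By Corollary 3, the least widths for bounded decision regions of degrees $2,4,6,8$ in $\mathbb R^3$ are $5,14,30,55$. For instance, the solid torus with radii $R>r$ is the positive region of
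$$4R^2(x_1^2+x_2^2)-(\|x\|^2+R^2-r^2)^2.$$
This is a sum of products of two elements of $V_{\rm sph}$. The narrowest E(3)-equivariant neuron containing it thus has width exactly $14$.

**A single ripple is cheaper on a shell.** Let $n=2$ and $u=\frac32\varepsilon\cos d\alpha$, where $d\asymp\varepsilon^{-1/s}$ and $d\varepsilon\le1$. Let $k$ be the least odd integer with $k\ge\max\{5,\,d/\log(1/\varepsilon)\}$. Then
$$f(x)=\Big(\frac{1-\|x\|^2}{3\varepsilon/2}\Big)^k+\operatorname{Re}(x_1+\mathrm ix_2)^d \tag{7}$$
$\varepsilon$-realises $u$ on $\mathcal S$, as verified in Appendix A.5. It lies in the span of the $k$-fold products from $V_{\rm sph}$ and the harmonic polynomials of degree at most $d$. This neuron has width at most
$$(k+1)^2+2d+1=O\big(\varepsilon^{-2/s}/\log^2(1/\varepsilon)\big).$$
So the logarithmic saving is real for this ripple. The terraces of Lemma 7 rule out any such saving for $u_*$ when $n\ge3$.

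## 5 Conclusion

Exact E($n$)-equivariance costs one extra output for a sphere. For nearby surfaces, it raises the width exponent from $(n-1)/s$ to $n/s$, although neither rotations nor translations do so alone. We have not closed the logarithmic gap for planar shells, and our lower bound for misclassified volume holds only on the whole space. It also remains open how much width approximate equivariance can save.

## References

- J. M. Almira and Y.-Q. Hu. Characterization of polynomials by their invariance properties. arXiv:2505.16323, 2025.
- S. Axler, P. Bourdon and W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.
- K. Diederich and J. E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* 49, 1982.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- W. T. Freeman and E. H. Adelson. The design and use of steerable filters. *IEEE Trans. PAMI* 13, 1991.
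- Y. Hel-Or and P. C. Teo. Canonical decomposition of steerable functions. *J. Math. Imaging Vision* 9, 1998.
- A. Lerario and M. Stecconi. What is the degree of a smooth hypersurface? arXiv:2010.14553, 2020.
- C. Loewner. On some transformation semigroups invariant under Euclidean or non-Euclidean isometries. *J. Math. Mech.* 8, 1959.
- P. Melnyk, M. Felsberg and K. Daniilidis. E($n$)-equivariant spherical decision surfaces. arXiv:2611.32815, 2026.
- P. Melnyk, M. Felsberg, M. Wadenbäck, A. Robinson and C. Le. O$n$ learning deep O($n$)-equivariant hyperspheres. *ICML*, 2024.
- C. Perwass, V. Banarer and G. Sommer. Spherical decision surfaces using conformal modelling. *Joint Pattern Recognition Symposium*, 2003.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- B. Reznick. Sums of even powers of real linear forms. *Mem. Amer. Math. Soc.* 96(463), 1992.
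- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- O. Viro. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics, Vol. I*. Birkhäuser, 2001.

## A Complete Derivations

### A.1 The Order of a Neuron

**Proof of Lemma 2.** Being finite-dimensional and invariant, $V$ is closed under differentiation and under averaging over SO($n$). After a translation, some $f\in V$ has $\Delta^kf(0)\ne0$. Its average $g\in V$ is a polynomial in $\|x\|^2$ with $\Delta^kg(0)\ne0$ and $\Delta^{k+1}g=0$. By (F2), the leading form of $g$ is a non-zero multiple of $\|x\|^{2k}$.

Let $A_j$ be the map $p\mapsto p(\partial)\|x\|^{2k}$ on forms of degree $j$. The polynomial $\|x\|^{2k}$ is a positive multiple of $\int_{\mathbb S^{n-1}}\langle x,\omega\rangle^{2k}d\omega$. For $j\le k$ and $p\neq0$, it follows that $p(\partial)^2\|x\|^{2k}$ is a positive multiple of
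$$\int_{\mathbb S^{n-1}}p(\omega)^2\langle x,\omega\rangle^{2k-2j}\,d\omega\not\equiv0.$$
Thus $A_j$ is injective for $j\le k$. The maps $A_j$ and $A_{2k-j}$ have the same rank, namely that of the bilinear form $(p,p')\mapsto p(\partial)p'(\partial)\|x\|^{2k}$.

Every non-zero $A_jp$ is, up to a scalar, the leading form of $p(\partial)g\in V$. Therefore
$$\dim V\ge\sum_{j=0}^{2k}\operatorname{rank}A_j=\binom{n+k}n+\binom{n+k-1}n.\qquad\square$$

**Proof of Corollary 3.** The leading form of $f$ is nowhere positive, since otherwise $f>0$ on the far part of an open cone. It therefore has even degree $2j$ and a negative spherical mean. By (F2), $\Delta^jf\ne0$. Hence $j\le k$, and Lemma 2 applies.

The span of the $j$-fold products from $V_{\rm sph}$ is invariant and contains $-\prod_{\nu=1}^j(\|x\|^2-\nu)$, whose positive region is bounded. The $n+2$ generators satisfy the quadratic relation $\sum_i x_i^2=1\cdot\|x\|^2$. So the dimension of this span is at most
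$$\binom{n+j+1}{n+1}-\binom{n+j-1}{n+1}=L_n(j).\qquad\square$$

### A.2 O(n)-Equivariance or Translation Equivariance Alone

We prove the three claims of Proposition 4.

**Lower bound.** Take $M\ge c\,\varepsilon^{-(n-1)/s}$ disjoint caps of radius $C\varepsilon^{1/s}$ on the unit sphere. On each cap, place a rescaled smooth bump with value $\pm\varepsilon$ at its centre. For large enough $C$, every choice of signs gives an element of $\mathcal U$. By (1), the neuron attains all $2^M$ strict sign patterns at the centres. The $M$ evaluation functionals are then linearly independent, so the width is at least $M$.

**O($n$)-equivariance.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. For $u\in\mathcal U$, put
$$F(r\theta)=\zeta(r)\big(1+u(\theta)-r\big)+1-\zeta(r).$$
Its norm in $W^{s,\infty}([-3,3]^n)$ is at most $C$, and $F\ge3/8$ for $r\le1/2$. By (F3), there is a polynomial $g$ with
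$$\deg g\le d:=\lceil C\varepsilon^{-1/s}\rceil,\qquad|F-g|\le\varepsilon/4\ \text{ on }[-3,3]^n. \tag{8}$$
In particular, $|g-u|\le\varepsilon/4$ on the unit sphere. Hence
$$f(r\theta)=1-r+\min\{1,2r\}\,g(\theta)$$
satisfies (1) on $\mathbb R^n$. The functions $1-r$ and $\min\{1,2r\}\,g(\theta)$, for $\deg g\le d$, are continuous and span an O($n$)-invariant space. Its dimension is at most $1+\sum_{l\le d}D_l=O(d^{n-1})$.

**Translation equivariance.** Put $b=c\,\varepsilon^{1/s}\le1/4$. Choose a $b$-net $v_1,\dots,v_M$ of the unit sphere with $M=O(b^{1-n})$.

On the cap $\Gamma_i=\{\theta:\|\theta-v_i\|\le2b\}$ we have $\langle v_i,\theta\rangle\ge7/8$. Use the coordinate $z=\theta/\langle v_i,\theta\rangle-v_i\in v_i^\perp$, which satisfies $\|z\|\le3b$ there. Let $p_i(z)$ be the Taylor polynomial of degree $s-1$ at $z=0$ of the function $(1+u(\theta))\langle v_i,\theta\rangle$. Its error on $\Gamma_i$ is at most $Cb^s\le\varepsilon/4$, provided that the constant in $b$ is small.

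With $\xi=\langle v_i,x\rangle$, define
$$Q_i(x)=\xi^{s-1}\big(p_i(x/\xi-v_i)-\xi\big).$$
This is a polynomial of degree at most $s$, and $|Q_i(x)|\le C(1+\|x\|)^s$.

Let $x=r\theta$ with $r\ge1/4$ and $|1+u(\theta)-r|\ge\varepsilon$, and let $\sigma$ be the sign of $1+u(\theta)-r$. If $\theta\in\Gamma_i$, the bracket in $Q_i(x)$ is within $\varepsilon/4$ of $(1+u(\theta)-r)\langle v_i,\theta\rangle$. Hence $\sigma Q_i(x)\ge c\,\varepsilon$. At least one such index has $\langle v_i,x\rangle\ge r(1-b^2/2)$. Every index with $\theta\notin\Gamma_i$ has $\langle v_i,x\rangle\le r(1-2b^2)$. The sum $\Sigma$ in (3) therefore satisfies
$$\sigma\Sigma(x)\ge e^{\Lambda r(1-b^2/2)}\Big(c\,\varepsilon-CM(1+r)^se^{-3\Lambda rb^2/2}\Big)\ge\tfrac12c\,\varepsilon\,e^{\Lambda r(1-b^2/2)}.$$
The last step holds for all $r\ge1/4$ once $\Lambda$ is large, independently of $u$.

It remains to account for the term $e^{\Lambda/2}$. For large $\Lambda$:

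- If $r\ge1/4$ and $\sigma=+1$, both $\Sigma$ and this term are positive.
- If $\sigma=-1$, then $r\ge7/8$ and $r(1-b^2/2)>3/4$, so $\Sigma$ dominates and $f<0$.
- If $r\le1/4$, then $|\Sigma|\le CMe^{\Lambda/4}<e^{\Lambda/2}$, so $f>0$.

Thus (3) satisfies (1) on $\mathbb R^n$. The constants and the functions $Q(x)e^{\Lambda\langle v_i,x\rangle}$ with $\deg Q\le s$ span a translation-invariant space. It does not depend on $u$, and its dimension is at most $1+M\binom{n+s}{n}$. $\square$

### A.3 E(n)-Equivariance on the Whole Space

We prove the two claims of Proposition 5.

**Upper bound.** Take $g$ and $d$ from (8). We remove distant zeros by adding a radial term; a correction with the same purpose appears in Lerario & Stecconi (2020). Put
$$f=g-\tfrac\varepsilon2(\|x\|/2)^{4d}.$$
For $\|x\|\le2$, we have $|f-F|\le3\varepsilon/4$. For $2\le\|x\|\le3$, we have $f\le g<0$. For $\|x\|\ge3$, applying (F4) along a line through the origin gives $|g(x)|\le3(2\|x\|/3)^d$. In this range, $(\|x\|/2)^4\ge2\cdot(2\|x\|/3)$, so $f<0$ as soon as $\varepsilon2^d>6$.

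Thus $f$ satisfies (1) on $\mathbb R^n$. The polynomials of degree at most $4d$ form an E($n$)-equivariant neuron of width $O(\varepsilon^{-n/s})$.

**Lower bound.** Let $a=\kappa_0d^{-s}$. Suppose that $f$ belongs to a neuron of order $k$ and misclassifies a set of finite volume relative to $\Omega_{u_d}$. By Corollary 3, $\deg f\le2k$. Assume that $8k\le d$.

Consider a horizontal circle with $\tau\ge1/2$ and $|r-1|\le a/2$. It consists of $2d$ arcs that lie alternately inside and outside $\Omega_{u_d}$, each of angular length at least $2\pi/(3d)$. Group them into $d$ adjacent pairs.

If $f$ vanishes identically on the circle, all inside arcs are misclassified. Otherwise $f$ has at most $4k\le d/2$ zeros there. It then has constant sign on the interiors of at least $d/2$ pairs, and it misclassifies one arc in each. In both cases, at least one sixth of the circle is misclassified.

These circles fill a set of volume at least $ca$. The misclassified volume is therefore at least $c_1d^{-s}$, for a constant $c_1>0$. Choose the largest $d$ with $c_1d^{-s}>\varepsilon$. A misclassified volume of at most $\varepsilon$ then forces $k>d/8\ge c\,\varepsilon^{-1/s}$, and Lemma 2 completes the proof. $\square$

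### A.4 E(n)-Equivariance on a Shell

**Proof of Lemma 6.** By (F2) and $\Delta^{k+1}f=0$,
$$f=\sum_{l\ge0}f_l,\qquad f_l=\sum_{j=0}^k\|x\|^{2j}Y_{j,l},\qquad f_0(x)=m(\|x\|).$$
In particular, $\deg m\le2k$.

For $r\in[1+2\eta,1+3\eta]$, the function $f$ has constant sign on the sphere of radius $r$. The mean of $|f|$ there is thus $|m(r)|\le\mu$, and the kernel bound in (F2) gives $|f_l(r\theta)|\le D_l\mu$.

For fixed $\theta$, the function $r^{-l}f_l(r\theta)$ is a polynomial in $r$ of degree at most $2k$. It is bounded by $D_l\mu(1+2\eta)^{-l}$ on an interval of length $\eta$ inside $[0,2]$. By (2) with $N=1$,
$$|f_l(x)|\le(8/\eta)^{2k}D_l\,\mu\,q_0^{\,l}\quad\text{for }\|x\|\le1+\eta,\qquad q_0=\frac{1+\eta}{1+2\eta}.$$
Put $q=\sqrt{q_0}$ and $g=\sum_{l\le t-2k}f_l$. Then $\deg g\le t$, and $g$ has spherical means $m$. Since $D_l$ grows polynomially, the remaining terms sum to at most $C(8/\eta)^{2k}q^{t-2k}\mu$. This gives (5). $\square$

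To prove Lemma 7, we iterate a subdivision of rectangles. A **box** is a set $B=K\times[y_B-h,y_B+h]$, where $K$ is a compact interval. We call $K$ its base, $y_B$ its level, and $h$ its half-height.

**Lemma 8.** *Let $B$ be a box with base length $\ell$ and half-height $h$. Let $N\ge2$ be an integer and let $0<\beta\le1$. There is a finite family of boxes of half-height $\beta h$, divided into $N$ colours, such that:*

1. *Their levels are within $h$ of $y_B$.*
2. *Their bases lie in the base of $B$. The lengths of these bases, their mutual distances, and their distances to the endpoints of the base of $B$ are all at least $\ell/(4N^4)$.*
3. *If $E$ is the union of the boxes of any one colour and $P$ has degree at most $t$ in each variable, then $\max_B|P|\le(64N^2/\beta)^{t/N}\max_E|P|$.*

*Proof.* Rescale each variable so that $B=[-1,1]^2$. Divide $[-1,1]$ into $N^2$ equal intervals, and index their closed middle halves as $I_{\nu,\gamma}$ with $1\le\nu,\gamma\le N$. Let $y_1,\dots,y_N$ be the zeros of $T_N$. The boxes of colour $\gamma$ are
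$$K\times[y_\nu-\beta,y_\nu+\beta],\qquad 1\le\nu\le N,\quad K\text{ a component of }T_N^{-1}(I_{\nu,\gamma}).$$
Property 1 is immediate.

Each $I_{\nu,\gamma}$ has length $N^{-2}$ and lies at distance at least $N^{-2}/2$ from the other intervals and from $\pm1$. Each component of its preimage is mapped onto it by $T_N$. Also, $|T_N|=1$ at $\pm1$ and somewhere between any two components of the same preimage. Since $|T_N'|\le N^2$, all lengths and distances in property 2 are at least $N^{-4}/2$, as required for $\ell=2$.

For property 3, fix $\gamma$ and any $y\in[y_\nu-\beta,y_\nu+\beta]$. Applying (2) to $P(\cdot,y)$ with $I=I_{\nu,\gamma}$ gives
$$|P(z,y)|\le(8N^2)^{t/N}\max_E|P|\qquad\text{for all }z\in[-1,1].$$
On $T_N^{-1}([-\beta/2,\beta/2])$, we have $|T_N'|\ge N\sqrt{1-T_N^2}\ge1$. Each component of this set contains a zero of $T_N$, so the set is covered by the intervals $[y_\nu-\beta,y_\nu+\beta]$. Applying (2) to $P(z,\cdot)$ contributes the further factor $(8/\beta)^{t/N}$. $\square$

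**Proof of Lemma 7.** Choose $\tau_0\in(0,1/2)$ with $(1+\sqrt{\tau_0})/(1-\sqrt{\tau_0})\le\sqrt\lambda$. Put
$$h_j=2^{-j^3},\qquad\ell_j=2^{-2j^2}.$$
Let $J\ge6$ be an integer that is large in terms of $n,s,\eta,\lambda$, as required below, and set $h=h_J$.

*Step 1: the boxes.* Start with the single active box $B_0=[\tau_0,1]\times[-h_J,h_J]$. At stage $j=J,J+1,\dots$, every active box has half-height $h_j$ and base length at least $\ell_j$. Subdivide each one by Lemma 8 with $N=2^j$ and $\beta=h_{j+1}/h_j$. The new boxes have half-height $h_{j+1}$, and the lengths and distances in property 2 are at least $\ell_j2^{-4j-2}=\ell_{j+1}$.

The boxes of the first colour are the active boxes for the next stage. Label $6j+3$ further colours by the integers $i$ with
$$3j^2\le i<3(j+1)^2, \tag{9}$$
and discard the other colours. There are enough colours because $6j+4\le2^j$. For $i\ge3J^2$, let $E_i$ be the union of the boxes labelled $i$.

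*Step 2: inequality (6).* Suppose that the label $i$ is assigned at stage $j$. Apply property 3 to the active colour at each stage before $j$, and to the colour labelled $i$ at stage $j$. This gives
$$\max_{B_0}|P|\le2^{\,t\sum_{\nu\ge J}(3\nu^2+5\nu+7)2^{-\nu}}\max_{E_i}|P|\le\lambda^{t/2}\max_{E_i}|P|$$
for large $J$. By (F4) and the choice of $\tau_0$, passing from $\tau\in[\tau_0,1]$ to $\tau\in[0,1]$ costs at most another factor $\lambda^{t/2}$. This proves (ii).

*Step 3: the terraces.* For each box $B$ kept at stage $j$, choose a smooth cut-off $\chi_B:\mathbb R\to[0,1]$ with the following properties:

- it equals $1$ on the base of $B$;
- it is supported within distance $\ell_{j+1}/4$ of that base;
- it satisfies $|\chi_B^{(\nu)}|\le C\ell_{j+1}^{-\nu}$ for $\nu\le s$.

Within one stage, these supports are pairwise disjoint, and each lies in the base of the parent box $B^-$. Define
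$$\psi=\sum_B(y_B-y_{B^-})\,\chi_B,$$
where the sum runs over all kept boxes of all stages. Then
$$\|\psi\|_{C^s}\le C\sum_{j\ge J}h_j\,\ell_{j+1}^{-s}\longrightarrow0\qquad(J\to\infty).$$
Since $\tau$ is a smooth function on the sphere, $\|\psi(\tau)\|_s\le\eta/2$ for large $J$.

On the base of a labelled box $B$, we have $\psi=y_B$. Indeed, the terms of $B$ and its ancestors telescope, and the other terms of those stages vanish. All later terms are supported in the bases of active boxes, which are disjoint from the base of $B$.

*Step 4: the ripples.* Let $\chi_i$ be the sum of $\chi_B$ over the boxes labelled $i$. The functions $\chi_i$ have pairwise disjoint supports in $[\tau_0,1]$, by the same nesting. Set
$$u_*=\psi(\tau)+\sum_{i\ge3J^2}a_i\,\chi_i(\tau)\cos(2^i\alpha),\qquad a_i=\kappa2^{-si}.$$
By (9), $\ell_{j+1}^{-1}\le2^i$. Hence $\|\chi_i(\tau)\cos(2^i\alpha)\|_s\le C_12^{si}$, where $C_1\ge1$ depends on $n,s,\tau_0$ but not on $J$. Take $\kappa=\eta/(2C_1)$. Since the supports are disjoint, every partial sum of the series has norm at most $\eta/2$. The series converges uniformly, so its weak derivatives obey the same bound. Thus $u_*\in\mathcal U$.

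Finally, take $J$ so large that $h_{j+1}\le\frac\kappa2\,2^{-3s(j+1)^2}$ for all $j\ge J$. By (9), this gives $h_{j+1}\le a_i/2$. For $(\tau,y)\in E_i$, we now have
$$u_*=\psi(\tau)+a_i\cos(2^i\alpha),\qquad|y-\psi(\tau)|\le a_i/2.$$
This proves (i). It also shows that $|y|\le\eta$. $\square$

**Proof of Theorem 1(c).** Apply Lemma 7 with $\lambda=q^{-1/2}$. The resulting $u_*$, $\kappa$ and $h$ depend only on $n,s,\eta$.

Suppose that $f$ belongs to an E($n$)-equivariant neuron of order $k$ and $\varepsilon$-realises $u_*$ on $\mathcal S$. Let $i$ be the largest integer with $a_i\ge2\varepsilon$. For small $\varepsilon$, the set $E_i$ is defined. Put $d=2^i$ and $t=d-1$, so that $t\ge c\,\varepsilon^{-1/s}$. By Lemma 2, it suffices to show that $k+1\ge ct$. We may therefore assume $t\ge2k$.

Since $\varepsilon\le\eta$, condition (1) makes $f$ negative for $1+2\eta\le\|x\|\le1+3\eta$. Take $m,\mu,g,\delta$ from Lemma 6.

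Let $(\tau,y)\in E_i$, and consider any horizontal circle with this value of $\tau$ on the sphere of radius $1+y$. By Lemma 7(i) and (1), $f$ is positive at the $d$ angles $2\pi\nu/d$ and negative at the $d$ angles $(2\nu+1)\pi/d$. By (5), $g\ge-\delta$ on the first regular polygon and $g\le\delta$ on the second. On the circle, $g$ is a trigonometric polynomial of degree less than $d$. Its mean over either polygon therefore equals its mean over the circle. That mean lies in $[-\delta,\delta]$.

Now average $g$ over $\mathrm O(2)\times\mathrm O(n-2)$. The result is a polynomial of degree at most $t/2$ in
$$x_1^2+x_2^2=(1+y)^2\tau\qquad\text{and}\qquad x_3^2+\dots+x_n^2=(1+y)^2(1-\tau).$$
It is thus a polynomial $P(\tau,y)$ of degree at most $t$ in each variable. Its values are averages of means over horizontal circles, so $|P|\le\delta$ on $E_i$. By (6), $|P|\le\lambda^t\delta$ on $[0,1]\times[-h,h]$.

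The spherical mean $m(1+y)$ is a weighted average of $P(\tau,y)$ over $\tau\in[0,1]$. Hence $|m|\le\lambda^t\delta$ on $[1-h,1+h]$. Since $\deg m\le2k$, inequality (2) with $N=1$ gives
$$\mu\le(4/h)^{2k}\lambda^t\delta\le C^{k+1}q^{t/2}\mu.$$
As $\mu>0$, it follows that $k+1\ge ct$. This proves (c), and with it the lower bound in (b) for $n\ge3$. $\square$

**Proof of Theorem 1(b) for $n=2$ and $D=\mathcal S$.** Use the ripple (4) with the largest $d$ such that $\kappa_0d^{-s}\ge2\varepsilon$. Put $t=d-1$, and again assume $t\ge2k$. The two-polygon argument applies to every circle of radius $r\in[1-\varepsilon,1+\varepsilon]$ and gives $|m(r)|\le\delta$ there. By (2),
$$\mu\le(4/\varepsilon)^{2k}C^{k+1}q^t\mu.$$
Hence $(k+1)\log(1/\varepsilon)\ge ct$, and Lemma 2 gives the stated bound. $\square$

### A.5 Verification of the Planar Example

Write $\|x\|=1+y$ with $|y|\le1/2$. Then (7) is $f=A+H$, where
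$$A=-\Big(\frac{y(2+y)}{3\varepsilon/2}\Big)^k,\qquad H=(1+y)^d\cos d\alpha.$$

- For $y\le-\varepsilon$, we have $A\ge1>|H|$, so $f>0$. Condition (1) never requires $f<0$ here.
- For $y\ge\varepsilon$, we have $-A\ge(4y/(3\varepsilon))^k$ and $|H|\le e^{dy}$. The function $k\log(4y/(3\varepsilon))-dy$ is concave, and it is positive at $y=\varepsilon$ and at $y=1/2$. So $f<0$. Condition (1) never requires $f>0$ here.
- For $|y|<\varepsilon$, any sign required by (1) is the sign of $H$, and $H\neq0$ at such points. If $A$ has the opposite sign, then (1) forces $|y|\le\varepsilon/2$ and $|\cos d\alpha|>2/3$. In that case,
$$|A|\le0.7^5<\tfrac13\le\tfrac23(1-d\varepsilon/2)\le|H|.$$

Thus (1) holds on $\mathcal S$. $\square$
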